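# Exact Rao-Blackwellized Sampling on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao-Blackwellized score matching corrupts data on a manifold $M\subset\mathbb R^D$ with ambient Gaussian noise and regresses on the nearest point of $M$. Its existing theory is a small-noise expansion, whereas a generative model must pass through every noise level. We analyze the Rao-Blackwellized probability flow at all noise levels. It reproduces every data distribution from every starting level if and only if projection onto $M$ has no spurious local minima; equivalently, every ball meets $M$ in a connected set. The flow is therefore exact on spheres, rotation groups, Stiefel and flag manifolds, and their products, without heat kernels or geodesics. It is not exact on a generic embedding, an oblate ellipsoid, or any surface of genus at least two in $\mathbb R^3$. On every manifold where it fails, its worst-case total variation error from noise levels up to $\sigma$ is $\exp(-(\rho^2+o(1))/2\sigma^2)$, where $\rho$ is the infimal radius of a ball that meets $M$ in a disconnected set. On hypersurfaces, we show that no regression target built from local geometry removes the obstruction. We also give an exact identity, valid at all noise levels, for the Rao-Blackwellized score itself.

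## 1. Introduction

Diffusion models for data on a known manifold usually rely on its heat kernel or its geodesics. Often a simpler operation is available: the nearest-point projection $\pi$. It is a normalization on a sphere, a polar decomposition on a Stiefel manifold, and an eigendecomposition on a flag manifold. This suggests corrupting the data in ambient space,

$$X=Z+\sigma\xi,\qquad Z\sim q\,d\mathrm{Vol}_M,\qquad \xi\sim\mathcal N(0,I_D),\tag{1}$$

and learning a vector field on $M$ by regression on $\pi(X)$.

Rawal (2026) identified this regression as a Rao-Blackwellization. That work shows that the regression function $r_\sigma$ of the tangential denoising target equals $\nabla_M\log q+O(\sigma^2)$. It also computes the embedding-dependent part of the bias and observes that this part cancels on $S^2$. The analysis takes place in a thin tube around $M$. A sampler, however, starts at large noise, where $X$ is far from $M$ and $\pi$ is discontinuous.

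This leaves open the question that matters for generation: *On which manifolds does regression on the projected point give a correct generative model?*

We study the Rao-Blackwellization of the ambient probability flow. Its target differs from Rawal's in that the Jacobian of $\pi$ replaces the tangent projection. With this target, curvature causes no error at any noise level. The only error comes from probability mass that jumps between different points of $M$ when $X$ crosses a hypersurface of points with two nearest neighbors. We call these hypersurfaces *walls*. Mass crosses a wall in both directions, and the main step in our converse is to show that these fluxes cannot cancel for all data.

We prove the following.

1. **Exact identities.** On every closed manifold and at every noise level, the Rao-Blackwellized velocity and score satisfy balance laws whose only remainders are integrals over the walls (Theorem 4.3).
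2. **A characterization and a sharp error exponent.** The sampler is exact if and only if every ball meets $M$ in a connected set. Otherwise we determine its small-noise error exponent, which is not given by the reach in general (Theorem 5.1). From large noise, its total variation error can be arbitrarily close to one (Proposition 5.3).
3. **An obstruction for all local targets.** Near any hypersurface with a wall, every regression target built from local geometry violates the continuity equation, at no better an exponential rate (Theorem 5.4). A variational objective, which is not a regression, restores exactness on every connected manifold (Proposition 5.5).

## 2. Relation to Prior Work

**Ambient denoising on manifolds.** The closest work is Rawal (2026), whose corruption model and conditioning we adopt. Li and Yao (2026) also expand the ambient score near the manifold at small noise. Levy-Jurgenson et al. (2026) split off a known geometric score and run the diffusion in $\mathbb R^D$. Keegan and Ruthotto (2026) perturb in normal directions before projecting, with exact recovery under linear constraints. We ask instead when a regression function defined only on $M$ transports the projected laws across all noise levels.

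**Intrinsic diffusions and flow matching.** Riemannian diffusion models (De Bortoli et al., 2022; Huang et al., 2022) use noising processes on $M$. Flow matching (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Chen and Lipman, 2024) rests on the principle that the conditional mean velocity of absolutely continuous random paths transports their marginals. That principle is the mechanism behind the positive half of Theorem 5.1. Our paths $\sigma\mapsto\pi(Z+\sigma\xi)$ can jump, and we determine when the conclusion survives and how large the error is otherwise. Sahoo et al. (2025) study the discrete analogue, in which the argmax of a Gaussian diffusion moves only by jumps. The objective in Proposition 5.5 adapts action matching (Neklyudov et al., 2023).

**Geometry of distance functions.** Sets that meet every ball in a connected set are studied in approximation theory (Vlasov, 1973). The condition is a one-sided form of the spherical two-piece property of Banchoff (1970). That it holds for the classical matrix manifolds is known from the theory of tight embeddings (Takeuchi and Kobayashi, 1968). The dimension bound in Proposition 5.2 follows Kuiper's argument (Kuiper, 1970), and the ellipsoid criterion is familiar from trust-region problems (Martínez, 1994). The two-point quotient (3) appears in Federer (1959) and Andrews (2012). Lemma 4.2 combines the Lipschitz continuity of the cut distance (Itoh and Tanaka, 2001) with the negligibility of focal cut points (Mantegazza and Mennucci, 2003). We include direct proofs of the Euclidean statements we need.

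## 3. Setup

Let $M\subset\mathbb R^D$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. Let $\mathcal Q$ be the set of smooth, strictly positive probability densities on $M$. Integrals over $M$ are taken against $d\mathrm{Vol}_M$. Constants $c,C>0$ depend only on $M$ unless stated otherwise.

We write $NM$ for the normal bundle and $P_T$ for the tangent projection. The Weingarten operator is defined by $\langle W_ue,e'\rangle=\langle\mathrm{II}(e,e'),u\rangle$. For $(y,u)\in NM$, set

$$x=\Psi(y,u)=y+u,\qquad J(y,u)=\det(I-W_u).$$

Then $J$ is the Jacobian determinant of $\Psi$, and $I-W_u$ is the Hessian at $y$ of $\frac12\|x-\cdot\|^2$ on $M$. The projection $\pi$ is defined and smooth on an open set of full measure (Appendix A). There its Jacobian matrix is $\nabla\pi(x)=(I-W_u)^{-1}P_T$. We do not restrict $X$ to a tube.

Let $\gamma_\sigma$ be the $\mathcal N(0,\sigma^2I_D)$ density, $p_\sigma$ the density of $X$, and $f_\sigma$ the density of $\pi(X)$. Since $\|\pi(X)-Z\|\le2\sigma\|\xi\|$, we have $f_\sigma\to q$ weakly as $\sigma\to0$. Rawal's target and its regression function are

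$$T_\sigma=P_T(\pi(X))\frac{Z-X}{\sigma^2},\qquad r_\sigma(y)=\mathbb E[T_\sigma\mid\pi(X)=y].$$

**Definition 3.1 (Rao-Blackwellized velocity).** Let $U_\sigma=\nabla\pi(X)\,\xi=-\sigma(I-W_{X-\pi(X)})^{-1}T_\sigma$, and define

$$v_\sigma(y)=\mathbb E[U_\sigma\mid\pi(X)=y],\qquad \Sigma_\sigma(y)=\mathbb E[\nabla\pi(X)\mid\pi(X)=y].$$

We regard $\Sigma_\sigma(y)$ as a positive definite operator on $T_yM$.

Computing $U_\sigma$ takes one directional derivative of the projection. The field $v_\sigma$ minimizes $\mathbb E[\|w(\pi(X))\|^2-2\langle w(\pi(X)),U_\sigma\rangle]$ over bounded tangent fields $w$. By Tweedie's formula, it is also the ambient probability-flow velocity $-\sigma\nabla\log p_\sigma$ (Song et al., 2021), pushed forward by $\pi$ and averaged over each fiber.

**Definition 3.2 (Sampler).** Let $\Phi_{s,t}$ be the flow of $dy/d\sigma=v_\sigma(y)$ from level $t$ to level $s$. The output of the sampler started at level $t$, and its worst-case error, are

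$$\hat q_t=(\Phi_{0,t})_\#f_t,\qquad \mathcal E(\sigma)=\sup_{0<t\le\sigma}\ \sup_{q\in\mathcal Q}\ \mathrm{TV}(\hat q_t,q).$$

A level $t>0$ is *exact* if $\hat q_t=q$ for every $q\in\mathcal Q$.

Lemma B.1 shows that $\Phi_{s,t}$ is a bi-Lipschitz homeomorphism for all $s,t\ge0$. One may also start from the data-independent point $\pi(t\xi)$. If $M$ lies in the ball of radius $R$ about the origin, this changes the output by at most $R/(\sqrt{2\pi}\,t)$ in total variation, by the data-processing inequality.

**Definition 3.3 (Connectivity radius).** With the empty set counted as connected, and $\inf\emptyset=\infty$, let

$$\rho=\rho(M)=\inf\{r: M\cap\bar B(x,r)\text{ is disconnected for some }x\in\mathbb R^D\}.\tag{2}$$

## 4. The Targets at Every Noise Level

### 4.1 Walls

For $(y,u)\in NM$, define

$$\mu(y,u)=\sup_{z\in M\setminus\{y\}}\frac{2\langle u,z-y\rangle}{\|z-y\|^2}.\tag{3}$$

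We have $\|y+u-z\|^2-\|u\|^2=\|z-y\|^2-2\langle u,z-y\rangle$. Hence $y$ is a nearest point to $y+u$ if and only if $\mu\le1$, and it is the only one if $\mu<1$. Letting $z\to y$ gives $\mu(y,u)\ge\lambda_{\max}(W_u)$. The *wall set* is

$$\Gamma=\{(y,u)\in NM:\ \mu(y,u)=1,\ \ I-W_u\succ0\}.$$

At a wall point, the supremum in (3) cannot be approached as $z\to y$. It is therefore attained at some $z\neq y$, which is a second nearest point to $y+u$.

**Lemma 4.1 (Walls and spurious minima).** *We have $\rho=\inf_{(y,u)\in\Gamma}\|u\|$. Moreover, the following are equivalent:*

- *(a) $\rho=\infty$;*
- *(b) $\Gamma=\emptyset$;*
- *(c) for every $x\in\mathbb R^D$, every strict local minimizer of $\|x-\cdot\|$ on $M$ is a global minimizer.*

*Proof.* If $(y,u)\in\Gamma$, then $y$ is an isolated point of $M\cap\bar B(y+u,\|u\|)$, and this set contains a second point. Thus $\rho\le\|u\|$.

Conversely, suppose $M\cap\bar B(x,r)$ is the disjoint union of two nonempty compact sets. Choose open neighborhoods $V_1,V_2\subset M$ of these sets with disjoint closures. The distance to $x$ exceeds $r$ on each $\partial V_i$. By Sard's theorem there are regular values $x'$ of $\Psi$ arbitrarily close to $x$. For such $x'$, the minimum of $\|x'-\cdot\|$ over $\bar V_i$ is attained at an interior point $y_i$. The normal vector $u_i=x'-y_i$ satisfies $I-W_{u_i}\succ0$ and $\|u_i\|\le r+\|x'-x\|$. Say $\|u_1\|\ge\|u_2\|$. Then $m=\mu(y_1,u_1)\ge1$, so $(y_1,u_1/m)\in\Gamma$. Letting $x'\to x$ proves the formula for $\rho$, and hence (a)$\Leftrightarrow$(b).

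A strict local minimizer $y$ that is not global is an isolated point of $M\cap\bar B(x,\|x-y\|)$, and is not its only point. So (a) implies (c). If $(y,u)\in\Gamma$ and $\epsilon>0$ is small, then $y$ is a strict, non-global local minimizer for $x=y+(1+\epsilon)u$. So (c) implies (b). ∎

The reach of $M$ is $\inf\{\|u\|:\mu(y,u)=1\}$ (Federer, 1959, Theorem 4.18). Thus $\rho\ge\operatorname{reach}(M)>0$.

The map $\Psi$ is a local diffeomorphism near $\Gamma$. Let $S$ be the measure on $\Gamma$ obtained by pulling back $(D-1)$-dimensional area. The next lemma shows that integration by parts detects the walls and no other singularity of $\pi$. It is proved in Appendix A.

**Lemma 4.2 (Divergence formula).** *The measure $S$ charges every nonempty relatively open subset of $\Gamma$, and $S(\|u\|\le R)\le C(1+R)^{2D}$. The second nearest point $z$ is unique $S$-a.e. Put $\nu=(z-y)/\|z-y\|$. For $h\in C^1(M)$ and every Schwartz vector field $b$ on $\mathbb R^D$,*

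$$\int_{\mathbb R^D}\operatorname{div}\big((h\circ\pi)\,b\big)\,dx=\int_\Gamma h(y)\,\langle b(y+u),\nu\rangle\,dS,\tag{4}$$

*where the divergence is computed pointwise on the set where $\pi$ is smooth.*

### 4.2 Balance Laws

Define the signed *leak measure* $L_\sigma q$ on $M$ by

$$\langle L_\sigma q,h\rangle=\int_\Gamma h(y)\int_M\ell_\sigma(a;y,u)\,q(a)\,da\,dS,\qquad \ell_\sigma(a;y,u)=\frac{\langle x-a,\nu\rangle}{\sigma}\,\gamma_\sigma(x-a),\tag{5}$$

where $x=y+u$.

**Theorem 4.3 (Balance laws).** *For every $\sigma>0$, every $h\in C^1(M)$ and every $C^1$ tangent field $V$,*

$$\frac{d}{d\sigma}\int_Mh\,f_\sigma=\int_M\langle\nabla_Mh,v_\sigma\rangle f_\sigma-\langle L_\sigma q,h\rangle,\tag{6}$$

$$\int_M\Big(\langle r_\sigma,V\rangle+\operatorname{tr}(\Sigma_\sigma\nabla_MV)\Big)f_\sigma=\int_\Gamma p_\sigma(y+u)\,\langle V(y),\nu\rangle\,dS.\tag{7}$$

*Proof.* Let $j_\sigma=-\sigma\nabla p_\sigma$, so that $j_\sigma(x)=p_\sigma(x)\,\mathbb E[\xi\mid X=x]$. The Euclidean heat equation gives $\partial_\sigma p_\sigma=-\operatorname{div}j_\sigma$. By (4),

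$$\frac d{d\sigma}\int(h\circ\pi)\,p_\sigma\,dx=\int\langle(\nabla_Mh)\circ\pi,\nabla\pi\,j_\sigma\rangle\,dx-\int_\Gamma h\,\langle j_\sigma,\nu\rangle\,dS.$$

The first term on the right is $\mathbb E\langle\nabla_Mh(\pi(X)),U_\sigma\rangle$, and the last integral is $\langle L_\sigma q,h\rangle$. This proves (6).

For (7), apply (4) to the $i$-th ambient component of $V$ with $b=p_\sigma e_i$, and sum over $i$. The integrand on the left becomes $\langle\nabla p_\sigma,V\circ\pi\rangle+p_\sigma\operatorname{tr}((I-W_u)^{-1}\nabla_MV)$. Now use $\nabla p_\sigma(x)=p_\sigma(x)\,\mathbb E[(Z-X)/\sigma^2\mid X=x]$ and condition on $\pi(X)$. ∎

**Corollary 4.4 (The Rao-Blackwellized score).** *If $\rho=\infty$, then at every noise level and a.e. on $M$,*

$$r_\sigma=\Sigma_\sigma\nabla_M\log f_\sigma+\operatorname{div}_M\Sigma_\sigma.\tag{8}$$

*In particular, the diffusion generator $\operatorname{tr}(\Sigma_\sigma\nabla_M^2)+\langle r_\sigma,\nabla_M\rangle$ is symmetric with respect to $f_\sigma$.*

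*Proof.* The fields involved are Lipschitz by Lemma B.1, so (7) reads $f_\sigma r_\sigma=\operatorname{div}_M(f_\sigma\Sigma_\sigma)$. The generator then equals $f_\sigma^{-1}\operatorname{div}_M(f_\sigma\Sigma_\sigma\nabla_M\,\cdot\,)$. ∎

## 5. Exactness of the Sampler

### 5.1 General Case

**Theorem 5.1 (Exactness and sharp error).**

*(i) If $\rho=\infty$, then every level $t>0$ is exact.*

*(ii) If $\rho<\infty$, then the exact levels have no accumulation point in $(0,\infty)$, and*

$$\lim_{\sigma\to0^+}\sigma^2\log\mathcal E(\sigma)=-\frac{\rho^2}{2}.\tag{9}$$

Thus exactness on one interval of noise levels, however short, forces projection onto $M$ to have no spurious minima. It then forces exactness at all levels.

The proof is in Appendix B. Part (i) follows by integrating (6) along the flow. For part (ii), the kernel $\ell_\sigma$ has no fixed sign, and the contributions of different walls can cancel for a given $q$. However, $x$ is equidistant from $y$ and $z$, so $\langle x-y,\nu\rangle=\|z-y\|/2$. The *trace* of the leak operator is therefore positive:

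$$\theta_\sigma:=\int_\Gamma\ell_\sigma(y;y,u)\,dS=\frac1{2\sigma}\int_\Gamma\|z-y\|\,\gamma_\sigma(u)\,dS>0.\tag{10}$$

We convert this trace into a density on which the sampler fails, losing only a subexponential factor.

### 5.2 Spheres, Matrix Manifolds and Surfaces

Matrix manifolds carry the Frobenius norm. The next two propositions are proved in Appendix C.

**Proposition 5.2 (Examples).** *We have $\rho(M_1\times M_2)=\min(\rho(M_1),\rho(M_2))$.*

*(a) The following have $\rho=\infty$:*

- *round spheres, and all ellipsoids whose shortest semi-axis is repeated;*
- *$SO(n)$, $U(n)$, and the Stiefel manifolds $\{Y\in\mathbb R^{n\times k}:Y^\top Y=I\}$ with $k<n$;*
- *the real symmetric or Hermitian matrices with a fixed spectrum, which include projective spaces, Grassmannians and flag manifolds.*

*(b) The following have $\rho<\infty$:*

- *an open dense set of smooth embeddings of any given closed manifold;*
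- *every $M$ whose affine hull has dimension greater than $d(d+3)/2$;*
- *every ellipsoid with a unique shortest semi-axis;*
- *every closed curve other than a round circle;*
- *every surface of genus at least two in $\mathbb R^3$.*

The error in (9) is small because the starting noise is small. From the large noise levels used for generation, the sampler can miss almost all of the data.

**Proposition 5.3 (Failure from large noise).** *For every $d\ge1$ and $\epsilon>0$, there are a connected hypersurface $M\subset\mathbb R^{d+1}$ and $q\in\mathcal Q$ such that $\mathrm{TV}(\hat q_t,q)\ge1-\epsilon$ for all sufficiently large $t$.*

### 5.3 Other Targets

One might try to repair the flow by adding curvature corrections to $U_\sigma$. Call a target $\Theta\in T_{\pi(X)}M$ *local* if it is integrable and is given by a fixed rule applied to $\sigma$, $Z$, $X$, and the germs of the manifold at $Z$ and at $\pi(X)$. This includes $U_\sigma$, $-\sigma T_\sigma$, and their corrections by derivatives of $\mathrm{II}$ of any order. The regression function of $\Theta$ solves the continuity equation for $f_\sigma$ precisely when the residual

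$$\mathrm{Res}_M(\sigma)=\frac d{d\sigma}\mathbb E\,h(\pi(X))-\mathbb E\langle\nabla_Mh(\pi(X)),\Theta\rangle$$

vanishes for every smooth $h$.

**Theorem 5.4 (No local target removes the leak).** *Let $D=d+1$, $\rho<\infty$ and $\epsilon>0$. There are a hypersurface $\tilde M$ arbitrarily $C^\infty$-close to $M$, a smooth probability density $q$, and a smooth function $0\le h\le1$, both supported in an open set where $M$ and $\tilde M$ coincide, with the following property. For every local target,*

$$|\mathrm{Res}_M(\sigma)|+|\mathrm{Res}_{\tilde M}(\sigma)|\ge e^{-(\rho+\epsilon)^2/2\sigma^2}$$

*for all small $\sigma$. The left side is positive for all $\sigma>0$ outside a discrete set.*

The proof is in Appendix D. The residual is linear in $q$, so mixing with the uniform density gives the same conclusion, up to a constant, for the worst case over $\mathcal Q$. The residual of $U_\sigma$ is $-\langle L_\sigma q,h\rangle$, which is at most $e^{-(\rho^2+o(1))/2\sigma^2}$ in absolute value by (16) below. No local target improves this exponent uniformly near $M$.

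Exactness can be restored by giving up regression. The following form of action matching again uses only projected Gaussian samples.

**Proposition 5.5 (Variational correction).** *Let $b_\sigma$ be any one of the families $v_\sigma$, $-\sigma r_\sigma$ or $0$. The functional*

$$\psi\mapsto\mathbb E\left[\tfrac12\big\|(b_\sigma+\nabla_M\psi)(\pi(X))\big\|^2-\frac{\|\xi\|^2-D}{\sigma}\big(\psi(\pi(X))-\psi(Z)\big)\right]\tag{11}$$

*has a minimizer $\psi_\sigma\in H^1(M)$, unique up to a constant. The field $b_\sigma+\nabla_M\psi_\sigma$ has a unique flow, which carries $f_t$ to $f_s$ for all $0<s<t$. When $b_\sigma=v_\sigma$, the correction solves $\operatorname{div}_M(f_\sigma\nabla_M\psi_\sigma)=L_\sigma q$.*

## 6. Discussion

**The extrinsic bias.** Formula (8) shows that $r_\sigma$ is the drift of a Langevin diffusion with non-identity covariance. The two extrinsic terms found by Rawal (2026) have the same structure. Put $A=\frac12W_H-\mathrm{Ric}^\sharp$, where $H$ is the mean curvature vector. The Codazzi, Gauss and contracted Bianchi identities give

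$$2\operatorname{div}_MA=\nabla_M\|\mathrm{II}\|^2-\tfrac12\nabla_M\|H\|^2+\sum_iW_{\nabla^\perp_{e_i}H}\,e_i,$$

which is the vector $\mathcal C_M$ of that paper. The two terms therefore sum to $A\nabla_M\log q+\operatorname{div}_MA$.

**Which manifolds are benign.** At order $\sigma^2$, the target $T_\sigma$ singles out $S^2$ among spheres. The flow is exact on every sphere, where the only change needed is to divide the target by $\|X\|$ (for unit radius). Exactness is a global property. It holds on a prolate ellipsoid and fails on an oblate one, however close both are to a sphere.

**The role of the reach.** Multiplying $M$ by a tiny circle makes the reach arbitrarily small and leaves $\rho$ unchanged. Tube arguments can therefore understate the error exponent by an arbitrarily large factor.

**Limitations and open directions.** Our results concern population regression functions and exact integration of the flow. The target $U_\sigma$ is always integrable, but its variance can be infinite, as on the circle. The integrand in (11) has all moments for smooth $\psi$. Theorem 5.1 does not exclude isolated exact levels when $\rho<\infty$; we know of no example. Theorem 5.4 is proved for hypersurfaces, and it concerns the continuity equation rather than the final output. Extending it to every codimension, and classifying the manifolds with $\rho=\infty$, are left open.

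## Appendix A. Proof of the Divergence Formula

**The function $\mu$ is locally Lipschitz.** Write $z=\operatorname{Exp}_y(se)$ with $\|e\|=1$. The numerator and denominator in (3) vanish to second order at $s=0$. The quotient therefore extends smoothly to $0\le s\le s_0$, for small $s_0$, with value $\langle W_ue,e\rangle$ at $s=0$.

Fix $y_0$ and trivialize the tangent and normal bundles near it. For $y$ within distance $s_0/4$ of $y_0$, the function $\mu$ is the supremum of two smooth families with compact parameter sets. One is indexed by $(s,e)$, and the other by the points $z$ with $d_M(z,y_0)\ge s_0/2$. Hence $\mu$ is locally Lipschitz. It is also positively homogeneous in $u$.

**The domain of $\pi$.** Let $\Omega=\{\mu<1\}$. On $\Omega$ the map $\Psi$ is injective and $J>0$, so it is a diffeomorphism onto an open set, on which $\pi(y+u)=y$. Differentiating $x=y+u$ gives $P_T\,dx=(I-W_u)\,dy$, which is the stated formula for $\nabla\pi$.

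In polar coordinates $u=r\omega$, the boundary $\partial\Omega=\{\mu=1\}$ is the locally Lipschitz graph $r=1/\mu(y,\omega)$ over the open subset $\{\mu>0\}$ of the unit normal bundle. Every point of $\mathbb R^D$ has a nearest point on $M$, so $\mathbb R^D\setminus\Psi(\Omega)\subset\Psi(\partial\Omega)$, which is a null set.

The set $\Gamma$ is relatively open in this Lipschitz hypersurface, so $S$ charges its nonempty open subsets. Where $1/\mu\le R$, the map $(y,\omega)\mapsto y+\omega/\mu(y,\omega)$ has differential bounded by $C(1+R)^2$. The area formula gives the growth bound on $S$.

By Rademacher's theorem and homogeneity, $\mu$ is differentiable at almost every point of $\partial\Omega$. At such a point the tangent space of $\partial\Omega$ is $\ker d\mu$. Fix such a point $(y,u)$ and put $x=y+u$. There are two cases.

**Wall points.** Suppose $J(y,u)>0$, and let $z$ be a second nearest point. Use $x'=\Psi(y',u')$ as a local coordinate, so that $y'=y'(x')$ is smooth. The function

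$$x'\mapsto\tfrac12\|x'-y'(x')\|^2-\tfrac12\|x'-z\|^2$$

is nonpositive on $\bar\Omega$, vanishes at $x$, and has gradient $z-y\ne0$ there. So the outer unit normal of $\Omega$ in this coordinate is $(z-y)/\|z-y\|$. A ray from $y$ meets the sphere $\partial B(x,\|u\|)$ in at most one further point, so $z$ is unique.

**Focal points.** Suppose $J(y,u)=0$, and choose a unit vector $e$ with $W_ue=e$. Let $c(s)$ be the geodesic with $c(0)=y$ and $c'(0)=e$. The function $F(s)=\frac12\|c(s)-x\|^2$ has a minimum at $0$, and $F''(0)=1-\langle W_ue,e\rangle=0$. Hence $F'''(0)=0$, that is,

$$\langle c'''(0),u\rangle=0.\tag{12}$$

This step does not use the differentiability of $\mu$.

Transport $u$ along $c$ by the normal connection, so that $u'(s)=-W_{u(s)}c'(s)$. We have

$$\mu(c(s),u(s))\ge\langle W_{u(s)}c'(s),c'(s)\rangle=\langle c''(s),u(s)\rangle,$$

with equality at $s=0$. The derivatives of the two sides at $0$ therefore agree. The derivative of the right side is $\langle c''',u\rangle+\langle c'',u'\rangle$. It vanishes by (12), since $c''$ is normal and $u'$ is tangent.

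The velocity of $s\mapsto(c(s),u(s))$ is thus a nonzero tangent vector to $\partial\Omega$. Its image under $d\Psi$ is $e-W_ue=0$. Consequently the pullback by $\Psi$ of any $(D-1)$-form vanishes on the tangent space of $\partial\Omega$ at this point.

**Conclusion.** Orient $NM$ so that $\Psi$ preserves orientation on $\Omega$. For compactly supported $b$, apply Stokes' theorem on the Lipschitz domain $\Omega$ to $h(y)\,\Psi^*(\iota_b\,dx)$. This form is $C^1$ on all of $NM$ and has compact support, because $\Psi$ is proper. The interior integral is the left side of (4). Focal points contribute nothing to the boundary integral, and wall points contribute the right side of (4). The derivatives of $\Psi$ and the measure $S$ grow polynomially in $\|u\|$, so a cutoff extends the identity to Schwartz fields. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 Regularity of the Flow

**Lemma B.1.** *Let $q\in\mathcal Q$ and $t<\infty$.*

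*(a) The quantities $f_\sigma$, $\partial_\sigma f_\sigma$, $f_\sigma v_\sigma$, $f_\sigma r_\sigma$ and $f_\sigma\Sigma_\sigma$ are continuous in $(\sigma,y)$. They are Lipschitz in $y$, locally uniformly in $\sigma>0$.*

*(b) For $0<\sigma\le t$, we have $f_\sigma\ge c(M,t)\min q$, and $v_\sigma$ is bounded and Lipschitz uniformly in $\sigma$.*

*(c) For $\sigma\le1$, we have $\|v_\sigma\|_\infty\le C\sigma^{-D}/\min q$.*

*Proof.* By the change of variables $\Psi$, each quantity in (a) has the form $G(y)=\int_{\mu(y,u)<1}g(y,u)\,du$. The respective integrands are

$$Jp_\sigma,\quad J\partial_\sigma p_\sigma,\quad\operatorname{adj}(I-W_u)P_Tj_\sigma,\quad JP_T\nabla p_\sigma,\quad\operatorname{adj}(I-W_u)\,p_\sigma,$$

evaluated at $x=y+u$. They are smooth on $NM$ and have Gaussian decay in $u$, as do their derivatives. The cancellation $J(I-W_u)^{-1}=\operatorname{adj}(I-W_u)$ also shows that $U_\sigma$ and $\nabla\pi(X)$ are integrable.

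In local orthonormal frames, with $\mu^+=\max(\mu,0)$,

$$G(y)=\int_{S^{D-d-1}}\int_0^{1/\mu^+(y,\omega)}g(y,r\omega)\,r^{D-d-1}\,dr\,d\omega.$$

By the decay of $g$, the inner integral is a Lipschitz function of $(y,\mu^+)$, including at $\mu^+=0$. Thus $G$ is Lipschitz, and differentiating gives

$$\|G\|_\infty+\|\nabla G\|_\infty\le C\sup_{\bar\Omega}\,(1+\|u\|)^{D+1}\big(\|g\|+\|\nabla_yg\|\big).\tag{13}$$

Continuity in $\sigma$ follows by dominated convergence. This proves (a).

For $(y,u)\in\bar\Omega$ and $a\in M$, the nearest-point property gives

$$\|x-a\|\ge\max\big(\|u\|,\tfrac12\|a-y\|\big).\tag{14}$$

Write $f_\sigma$ and $f_\sigma v_\sigma$ as integrals over $(u,a)$, where $a$ is the value of $Z$. Insert a smooth cutoff supported where $\|u\|$ and $d_M(a,y)$ are less than a small fixed radius, and equal to one where both are less than half that radius. By (13) and (14), the complementary parts have Lipschitz norm $O(e^{-c/\sigma^2})$ as $\sigma\to0$.

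In the cut-off parts the constraint $\mu<1$ is automatic. Substitute $u=\sigma\bar u$ and $a=\operatorname{Exp}_y(\sigma w)$. The factor $\sigma^D$ cancels the normalization of $\gamma_\sigma$, and

$$\xi=\frac{x-a}{\sigma}=\bar u-\frac{\operatorname{Exp}_y(\sigma w)-y}{\sigma}.$$

Both $\xi$ and its $y$-derivative are $O(\|\bar u\|+\|w\|)$, while $\|\xi\|\ge c(\|\bar u\|+\|w\|)$ by (14). The integrands and their $y$-derivatives are therefore bounded by $\|q\|_{C^1}$ times a fixed integrable function of $(\bar u,w)$. So $f_\sigma$ and $f_\sigma v_\sigma$ have bounded Lipschitz norms as $\sigma\to0$. Restricting the integral for $f_\sigma$ to $\|u\|,d_M(a,y)\le c\sigma$ gives the lower bound, and (b) follows.

Finally, (14) gives $\|j_\sigma(x)\|\le C\sigma^{-D}e^{-\|u\|^2/4}$ on $\bar\Omega$ for $\sigma\le1$. With the lower bound on $f_\sigma$, this proves (c). ∎

By part (b), the flow extends to level $0$ and consists of bi-Lipschitz homeomorphisms.

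**Lemma B.2 (Accumulated leak).** *For $0\le s<t$ and $h\in C^1(M)$,*

$$\int h\,d\big[(\Phi_{s,t})_\#f_t\big]-\int h\,f_s=-\int_s^t\langle L_rq,h\circ\Phi_{s,r}\rangle\,dr,\tag{15}$$

*where $f_0=q$. If $0\le h\le1$, the absolute value of (15) is at most $\mathrm{TV}(\hat q_t,\hat q_s)$.*

*Proof.* Identity (6) extends to Lipschitz $h$, by uniform approximation with boundedly and a.e. convergent gradients. The function $h_r=h\circ\Phi_{s,r}$ is Lipschitz in $(r,y)$ and constant along trajectories. Hence $\partial_rh_r+\langle v_r,\nabla_Mh_r\rangle=0$ a.e. It follows that

$$\frac d{dr}\int h_rf_r=-\langle L_rq,h_r\rangle\quad\text{for a.e. }r.$$

Integrating gives (15); for $s=0$ we use $f_r\to q$. The last claim holds because the homeomorphism $\Phi_{0,s}$ preserves total variation distance. ∎

If $\rho=\infty$, then $\Gamma=\emptyset$ and $L_r=0$. Taking $s=0$ in (15) proves Theorem 5.1(i).

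### B.2 The Leak Cannot Cancel

From now on assume $\rho<\infty$. Define

$$\beta_\sigma=\int_\Gamma\ \sup_{a\in M,\ \sigma/2\le r\le\sigma}\big(|\ell_r|+\|\nabla_a\ell_r\|+|\partial_r\ell_r|\big)(a;y,u)\,dS.$$

On $\Gamma$ we have $\rho\le\|u\|\le\|x-a\|\le\|u\|+\operatorname{diam}M$. The growth bound on $S$ shows that $\beta_\sigma$ is finite. For $\sigma\le1$, the inequality $e^{-\|u\|^2/2\sigma^2}\le e^{-\rho^2/2\sigma^2}e^{-(\|u\|^2-\rho^2)/2}$ gives

$$0<\theta_\sigma\le\beta_\sigma\le C\sigma^{-D-4}e^{-\rho^2/2\sigma^2}.\tag{16}$$

By Lemmas 4.1 and 4.2, the set $\Gamma\cap\{\|u\|<\rho+\epsilon\}$ has positive measure for every $\epsilon>0$. Restricting (10) to this set shows that

$$\sigma^2\log\theta_\sigma\to-\rho^2/2,\qquad\sigma^2\log\beta_\sigma\to-\rho^2/2\qquad(\sigma\to0).\tag{17}$$

**Lemma B.3.** *Let $\delta=\min(\delta_0,\theta_\sigma/2\beta_\sigma)$, where $\delta_0=\delta_0(M)<1$ is small. For every $\sigma>0$ there are $q\in\mathcal Q$ with $q\ge1/(2\mathrm{Vol}(M))$ and a smooth $0\le h\le1$ with $\|\nabla_Mh\|_\infty\le C/\delta$ such that*

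$$|\langle L_\sigma q,h\rangle|\ge c\,\delta^d\,\theta_\sigma.$$

*Proof.* Take a smooth partition of unity $h_1,\dots,h_n$ with $n\le C\delta^{-d}$, supports of intrinsic diameter at most $\delta$, and gradients bounded by $C/\delta$. Let $q_i=h_i/\int h_i$. If $y$ and $a$ lie in the same support, then

$$|\ell_\sigma(a;y,u)-\ell_\sigma(y;y,u)|\le\delta\sup_{a\in M}\|\nabla_a\ell_\sigma\|.$$

Therefore

$$\Big|\sum_i\langle L_\sigma q_i,h_i\rangle-\theta_\sigma\Big|\le\delta\beta_\sigma\le\frac{\theta_\sigma}2,$$

and some $i$ satisfies $\langle L_\sigma q_i,h_i\rangle\ge\theta_\sigma/2n$. Let $\bar q$ be the uniform density. We have $q_i=2\cdot\frac{\bar q+q_i}2-\bar q$, and $L_\sigma$ is linear. So one of $q=\bar q$ and $q=(\bar q+q_i)/2$ satisfies $|\langle L_\sigma q,h_i\rangle|\ge\theta_\sigma/6n$. ∎

### B.3 Proof of Theorem 5.1(ii)

**Exact levels do not accumulate.** Fix $\sigma>0$ and take $q,h$ from Lemma B.3. By dominated convergence,

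$$\langle L_rq,h\circ\Phi_{s,r}\rangle\to\langle L_\sigma q,h\rangle\ne0\qquad\text{as }r,s\to\sigma.$$

Lemma B.2 then gives $\hat q_s\ne\hat q_t$ for all $s<t$ in a neighborhood of $\sigma$. That neighborhood contains at most one exact level.

**Upper bound in (9).** Taking $s=0$ in (15) and the supremum over $0\le h\le1$ gives $\mathcal E(\sigma)\le\int_0^\sigma\beta_r\,dr$. By (16), this is at most $C\sigma^{-D-3}e^{-\rho^2/2\sigma^2}$ for small $\sigma$.

**Lower bound in (9).** For small $\sigma$, take $q,h,\delta$ from Lemma B.3. Let $s=\sigma-\kappa$ with $\kappa=c_1\delta^{d+2}\sigma^D$, where $c_1>0$ is small. By Lemma B.1(c), for $r\in[s,\sigma]$,

$$\|h\circ\Phi_{s,r}-h\|_\infty\le C\delta^{-1}\sigma^{-D}\kappa.$$

The definition of $\beta_\sigma$ now gives

$$\big|\langle L_rq,h\circ\Phi_{s,r}\rangle-\langle L_\sigma q,h\rangle\big|\le\beta_\sigma\kappa\,(1+C\delta^{-1}\sigma^{-D})\le Cc_1\delta^{d+1}\beta_\sigma\le Cc_1\delta^d\theta_\sigma.$$

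For $c_1$ small, the integrand in (15) therefore has constant sign on $[s,\sigma]$ and absolute value at least $c\,\delta^d\theta_\sigma/2$. Hence

$$2\mathcal E(\sigma)\ge\mathrm{TV}(\hat q_\sigma,\hat q_s)\ge c\,\delta^{2d+2}\sigma^D\theta_\sigma.$$

By (17), $\sigma^2\log\delta\to0$ and $\sigma^2\log\theta_\sigma\to-\rho^2/2$. This proves (9). ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 5.2

**Products.** Both the nearest-point condition and the Hessian split over the factors. So $\mu^+=\max(\mu_1^+,\mu_2^+)$, and a wall point of the product has a wall point as one of its components. Conversely, a wall point of one factor, paired with a zero normal vector in the other, is a wall point of the product. Now apply Lemma 4.1.

**Ellipsoids.** Let $M=\{y:y^\top Qy=1\}$ with $Q\succ0$. At a local minimizer of the distance to $x$, we have $y-x=\lambda Qy$, and $I-\lambda Q\succeq0$ on the tangent hyperplane. If the largest eigenvalue of $Q$ is repeated, its eigenspace meets this hyperplane nontrivially. Then $I-\lambda Q\succeq0$ on $\mathbb R^D$, the Lagrangian is convex, and $y$ is a global minimizer. If the largest eigenvalue is simple, the largest inscribed ball centered at the origin meets $M$ in exactly two points.

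**Matrix manifolds.** The norm is constant on $M$, so projecting a matrix $X$ means maximizing $\langle X,Y\rangle$. It suffices to show that all local maximizers have the same value.

On a Stiefel manifold or $U(n)$, a critical point satisfies $X=Y\Lambda$ with $\Lambda$ self-adjoint. Let $e$ be an eigenvector of $\Lambda$. Rotate $Ye$ toward a vector orthogonal to the range of $Y$, or multiply it by a phase in the unitary case. At a local maximizer this shows that $\Lambda\succeq0$. The value $\operatorname{tr}\Lambda$ is then the sum of the singular values of $X$.

On $SO(n)$, we again have $X=Y\Lambda$. Rotations in the eigenplanes of $\Lambda$ give $\lambda_i+\lambda_j\ge0$ for $i\ne j$. So at most one eigenvalue is negative, and such an eigenvalue has the smallest modulus. The moduli are the singular values of $X$, and $\det\Lambda=\det X$. Hence $X$ determines $\operatorname{tr}\Lambda$.

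For matrices of fixed spectrum, a critical point $Y$ commutes with $X$. In a common eigenbasis, plane rotations give $(x_i-x_j)(y_i-y_j)\ge0$. The two spectra are thus paired in the same order, which determines $\langle X,Y\rangle$.

**Generic embeddings.** Suppose $M\cap\bar B(x,r)$ is disconnected, and take $V_1,V_2$ as in Lemma 4.1. A slightly larger ball meets both $V_i$ and neither $\partial V_i$, and this persists under small perturbations. So the condition $\rho<\infty$ is open.

Since $M$ is not convex, Motzkin's theorem provides a point $x$ with distinct nearest points $y,z$. For small $\epsilon>0$, the map

$$w\mapsto x+\big(1+\epsilon\|w-y\|^2\|w-z\|^2\big)(w-x)$$

is an embedding of $M$. Its image meets $\bar B(x,\|x-y\|)$ exactly in $\{y,z\}$. So the condition is dense.

**Dimension bound.** If the affine hull has dimension greater than $d+d(d+1)/2$, some nonzero normal vector $u$ parallel to the hull has $W_u=0$. The function $\langle u,\cdot\rangle$ is not constant on $M$, so after a change of sign $\mu(y,u)>0$. Then $(y,u/\mu(y,u))\in\Gamma$.

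**Curves.** Assume $\Gamma=\emptyset$. Then $\mu^+=\lambda_{\max}(W_u)^+$ on $NM$. By (12), on a hypersurface the following holds for either choice of unit normal:

> $(\ast)$ Wherever the largest principal curvature is positive and simple, its derivative along its own principal direction vanishes.

A closed curve with $\Gamma=\emptyset$ is planar by the dimension bound. By $(\ast)$, its curvature is locally constant wherever it is nonzero. So it is a circle.

**Surfaces.** Let $M\subset\mathbb R^3$ have $\Gamma=\emptyset$ and genus at least one. We show that $M$ is a torus. Let $\kappa_1\ge\kappa_2$ be the principal curvatures for the inner normal $n$, with principal directions $e_1,e_2$. Since $\mu(y,n)>0$, we have $\kappa_1>0$ everywhere.

By $(\ast)$, $e_1\kappa_1=0$ away from umbilics, and $e_2\kappa_2=0$ where $\kappa_2<0$. In each case the surface is locally the envelope of a one-parameter family of spheres, so the corresponding curvature lines are circular arcs.

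By Gauss–Bonnet, $\kappa_2<0$ at some point. The $\kappa_2$-line through that point stays in a compact level set of $\kappa_2$ that contains no umbilic. It is therefore a full circle, which we parametrize by arclength $s$. Let $F(s,\vartheta)$ parametrize by arclength the circle containing the $\kappa_1$-line through the point $s$, starting at that point. The map $F$ is smooth.

As long as this line avoids umbilics, the radius $R(s)=1/\kappa_1$ and the center $x(s)=F+R\,n$ do not depend on $\vartheta$. Differentiating in $s$ gives

$$\|x'(s)\|^2-R'(s)^2=(1-\kappa_2/\kappa_1)^2\,\langle\partial_sF,e_2\rangle^2.$$

The left side is independent of $\vartheta$, and the right side is positive at $\vartheta=0$. Since $\partial_sF$ is bounded over one turn, $\kappa_1-\kappa_2$ stays bounded away from zero. So each of these lines is a full circle free of umbilics.

The union of these circles is compact. It is also open, because it is the union of the leaves of a foliation that meet a transversal. Hence it is all of $M$. Thus $M$ carries a line field and is a torus. ∎

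### C.2 Proof of Proposition 5.3

Let $\mathcal K_\alpha$ be the cone of half-angle $\alpha$ about the positive first axis. Fix a small $\alpha$ such that $\mathcal K_{2\alpha}$ contains less than a fraction $\epsilon/2$ of all directions. Fix $0<w<\sin(\alpha/2)$ and put $R=1+2w$.

For $\eta<\alpha/4$, remove a thin radial tunnel inside $\mathcal K_\eta$ from the shell $\{1\le\|x\|\le R\}$, and let $M$ be the smoothed boundary. Then $M$ is connected, lies in the shell, and agrees with the two spheres outside $\mathcal K_\eta$.

Let $q^*$ be the rotation-invariant law on the two full spheres that gives mass $\epsilon/2$ to the outer one. Choose $q\in\mathcal Q$ that agrees with $q^*$ outside $\mathcal K_{2\eta}$. The signed measure $q-q^*$ is supported in $\mathcal K_{2\eta}$, and its total variation tends to zero with $\eta$.

Let $E_\alpha$ be the part of the outer sphere outside $\mathcal K_\alpha$. The fiber over $y=R\omega\in E_\alpha$ is $\{r\omega:r>1+w\}$. Therefore

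$$f_\sigma(y)=\int\!\!\int_{1+w}^\infty\gamma_\sigma(r\omega-a)\Big(\frac rR\Big)^d\,dr\,q(da),$$

$$f_\sigma v_\sigma(y)=-\frac1\sigma\int\!\!\int_{1+w}^\infty(P_Ta)\,\gamma_\sigma(r\omega-a)\Big(\frac rR\Big)^{d-1}\,dr\,q(da).$$

With $q^*$ in place of $q$, the second expression vanishes by symmetry. The first is constant in $y$ and bounded below uniformly in $\sigma$, because $\mathbb P(\|X\|>1+w)\ge\epsilon/4$ under $q^*$.

For $a\in\mathcal K_{2\eta}$ we have $\|r\omega-a\|\ge r\sin(\alpha/2)$. So the kernels in the two displays are bounded by $C$ and $C\min(1,\sigma^{-2})$ respectively, with $C$ independent of $\eta$. It follows that

$$\int_0^\infty\sup_{E_\alpha}\|v_\sigma\|\,d\sigma\to0\qquad(\eta\to0).$$

For small $\eta$, every trajectory that starts in $E_{2\alpha}$ therefore stays in $E_\alpha$. For large $t$ this gives $\hat q_t(E_\alpha)\ge f_t(E_{2\alpha})\ge1-\epsilon/2$, while $q(E_\alpha)\le\epsilon/2$. ∎

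## Appendix D. Proofs for Other Targets

### D.1 Proof of Theorem 5.4

Choose $(y_0,u_0)\in\Gamma$ with $\|u_0\|<\rho+\epsilon/4$, and a second nearest point $z_0$. Put $x_0=y_0+u_0$, and let $B_0$ be the open ball with center $x_0$ and radius $\|u_0\|$. Let $G$ be the component of $\mathbb R^D\setminus M$ containing $B_0$, and let $n$ be the unit normal pointing into $G$.

Near $y_0$, the fiber over $y$ extends into $G$ to the distance $\tau(y)=1/\mu(y,n(y))$, which is continuous. Choose a small compact neighborhood $K$ of $y_0$ in $M$ such that $K\cap\bar B_0=\{y_0\}$ and $\langle n(y),z_0-y\rangle>0$ on $K$. Take $q$ and $h$ supported in the interior of $K$, with $h=1$ near $y_0$.

**The point $z_0$ limits only one fiber over $K$.** We claim that $z_0$ does not attain the supremum $\mu(y,n(y))$ for any $y\in K\setminus\{y_0\}$. Otherwise the open ball $B\subset G$ with center $y+\tau(y)n(y)$ and radius $\tau(y)$ has $z_0$ on its boundary. Both $B$ and $B_0$ are then tangent to $M$ at $z_0$ from the same side, so they are nested. If $B$ is strictly larger, it contains $y_0$, which is impossible. If $B\subset B_0$, then $y\in K\cap\bar B_0$, so $y=y_0$. This proves the claim.

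**The perturbation.** Obtain $\tilde M$ by pushing a small neighborhood of $z_0$ slightly into $G$, so that $z_0$ enters $B_0$. Take the neighborhood and then the displacement small enough. The fibers over $K$ change as follows.

- On the side $-n$ they are unchanged, because the moved points contribute negative values to the supremum $\mu(y,-n(y))$.
- On the side $n$ we have $\tilde\tau\le\tau$, because $G$ has shrunk. Moreover $\tilde\tau(y_0)<\tau(y_0)$, and $\tilde\tau$ is uniformly close to $\tau$.
- Over $\operatorname{supp}\nabla_Mh$ we have $\tilde\tau=\tau$, by the claim and compactness.

**Comparison of residuals.** Use the same pair $(Z,X)$ for both manifolds. Almost surely, if either projection of $X$ lies in $\operatorname{supp}\nabla_Mh$, the two projections agree. The germs of the manifolds at that point and at $Z$ also agree. Hence $\mathbb E\langle\nabla_Mh(\pi(X)),\Theta\rangle$ is the same for $M$ and $\tilde M$, for every local target.

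The function $g=h\circ\pi-h\circ\tilde\pi$ equals $h(y)$ on $\{y+sn(y):y\in K,\ \tilde\tau(y)<s<\tau(y)\}$ and vanishes a.e. elsewhere. It is nonnegative, has positive integral, and is supported near $x_0$. We obtain

$$\mathrm{Res}_M(\sigma)-\mathrm{Res}_{\tilde M}(\sigma)=\frac1\sigma\int\!\!\int g(x)\Big(\frac{\|x-a\|^2}{\sigma^2}-D\Big)\gamma_\sigma(x-a)\,q(a)\,da\,dx.$$

If $K$ and the displacement are small enough, then $\rho/2\le\|x-a\|\le\rho+\epsilon/2$ on the support of the integrand. For small $\sigma$, the right side is thus at least $e^{-(\rho+\epsilon)^2/2\sigma^2}$. It is real-analytic in $\sigma>0$, so its zeros form a discrete set. ∎

### D.2 Proof of Proposition 5.5

We have $\partial_\sigma\log\gamma_\sigma(X-Z)=(\|\xi\|^2-D)/\sigma$. This variable is centered and independent of $Z$. So (11) equals

$$\frac12\int_M\|b_\sigma+\nabla_M\psi\|^2f_\sigma-\int_M\psi\,\partial_\sigma f_\sigma.$$

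Since $M$ is connected, $f_\sigma>0$ and $\int\partial_\sigma f_\sigma=0$, the Poincaré inequality gives a minimizer that is unique modulo constants. Its gradient depends continuously on $\sigma$ in $L^2$. The Euler–Lagrange equation is

$$\partial_\sigma f_\sigma+\operatorname{div}_M\big(f_\sigma(b_\sigma+\nabla_M\psi_\sigma)\big)=0.\tag{18}$$

Comparing (18) with (6) gives the stated equation when $b_\sigma=v_\sigma$.

By Lemma B.1, equation (18) has the form $\Delta_M\psi_\sigma=F_\sigma-\langle\nabla_M\log f_\sigma,\nabla_M\psi_\sigma\rangle$, where $F_\sigma$ and $\nabla_M\log f_\sigma$ are bounded locally uniformly in $\sigma>0$. Iterating the Calderón–Zygmund and Sobolev inequalities bounds $\nabla_M\psi_\sigma$, and hence $\Delta_M\psi_\sigma$, in $L^\infty$. The gradient of a function with bounded Laplacian has modulus of continuity $O(r\log(1/r))$. By Osgood's criterion, the field $b_\sigma+\nabla_M\psi_\sigma$ has unique integral curves.

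The superposition principle states that a weakly continuous family of probability measures solving a continuity equation with bounded velocity is the family of marginals of a measure on integral curves (Ambrosio et al., 2008, Theorem 8.2.1). Applied to (18), together with the uniqueness of those curves, it shows that the flow carries $f_t$ to $f_s$. ∎
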